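# Online Decision Making under Pairwise Uniform Arrival Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online decision making problem (ODMP) of Chen, Günlük, Lodi and Wang, in which \(T\) possibly nonconvex local decisions are coupled by a convex goal constraint of dimension \(m\). Their algorithm has goal violation \(O(\sqrt{mT})\) and, under a uniformly random arrival order, expected regret \(O(\sqrt{mT\log m})\). We show that it is enough for every *pair* of arrivals to be uniformly distributed. Our algorithm solves one local problem per step and does not know \(T\). In every order, its violation is \(O(m)\) at all times and zero after \(O(m)\) steps. Its expected regret is \(O(\sqrt{mT}\log T)\) under every pairwise uniform order and \(O(\sqrt{mT})\) under the uniform order. For algorithms that control the violation at all times, we give lower bounds matching both rates when \(2\le m\le T^{1-\varepsilon}\). We also show that the earlier algorithm can have linear regret under a pairwise uniform order.

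## 1 Introduction

An ODMP instance [6] consists of compact local sets \(\Omega_1,\dots,\Omega_T\subseteq\mathbb R\times\mathbb R^m\) and a closed convex goal set \(\Psi\subseteq\mathbb R^m\), where \(T\ge\max\{m,2\}\). A point \((r,y)\in\Omega_t\) is a decision with reward \(r\) and impact \(y\). (We project out the auxiliary variables of [6].) The offline problem is

\[
z^*=\max\Big\{\sum_{t=1}^T r_t:\ (r_t,y_t)\in\Omega_t\ \text{for all }t,\quad \sum_{t=1}^T y_t\in T\Psi\Big\}.\tag{1}
\]

Let \(z^R\ge z^*\) be its value when each \(\Omega_t\) is replaced by its convex hull. Online, the decision \((r_t,y_t)\) is fixed after \(\Omega_t\) is revealed and before any later set is. Two metrics are used:

(i) \(\mathrm{Reward}=\sum_{t\le T}r_t\). The *regret* is \(z^R-\mathrm{Reward}\).

(ii) \(\mathrm{GoalVio}_t=\operatorname{dist}_2(\sum_{s\le t}y_s,\,t\Psi)\), the violation at time \(t\).

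The main theorem of [6] (Theorem 4 there) assumes that \(\Omega_t=Z^{\pi(t)}\) for fixed unknown sets \(Z^1,\dots,Z^T\) and a uniformly random permutation \(\pi\). In this paper, we weaken that hypothesis and strengthen the conclusion.

### 1.1 Practical Motivation: Orders with Little Randomness

Call \(\pi\) *pairwise uniform* if, for all \(s\ne t\), the pair \((\pi(s),\pi(t))\) is uniform over ordered pairs of distinct indices. Simple hashing produces such orders. For prime \(T\), an example is the *affine order* \(\pi(t)=at+b\bmod T\), with \(a\ne0\) and \(b\) drawn uniformly. Its entropy is \(O(\log T)\), whereas that of the uniform order is \(\Theta(T\log T)\).

The usual analysis of dual methods needs the next arrival to be nearly unbiased given the past. In an affine order, two arrivals determine all the others, so a different argument is required.

### 1.2 Main Contributions

Our results hold under the assumptions of [6] on the sets.

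- We give a dual update with long memory, and a deterministic regret bound for it in terms of block sums of an offline solution. This leads to expected regret \(O(\sqrt{mT}\log T)\) under every pairwise uniform order (Theorem 8, our main result).
- The same algorithm has expected regret \(O(\sqrt{mT})\) under the uniform order (Theorem 10). In every order, it meets the goal constraint exactly after \(O(m)\) steps (Theorem 5).
- We prove lower bounds of \(\Omega(\sqrt{mT}\log(T/m))\) and \(\Omega(\sqrt{mT})\) for the two models (Theorem 12). We also show that Theorem 8 is false for the algorithm of [6] (Proposition 13).

| Algorithm | Violation, any order | Regret, uniform | Regret, pairwise uniform |
|---|---|---|---|
| [6] | \(O(\sqrt{mT})\) | \(O(\sqrt{mT\log m})\) | can be \(\Omega(T)\) for \(m=\lceil T^{7/8}\rceil\) |
| Corollary 11 | \(O(\sqrt{mT})\) | \(O(\sqrt{mT})\) | \(O(\sqrt{mT}\log^2T)\) |
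| Algorithm 2 | \(O(m)\), eventually \(0\) | \(O(\sqrt{mT})\) | \(O(\sqrt{mT}\log T)\) |

Algorithm 2 uses the constants in the assumptions and a projection onto a tightened goal set. The variant in Corollary 11 needs neither.

### 1.3 Related Work

The closest work is [6], which builds on online stochastic convex programming [1] and on fast dual methods [2, 14]. Its later version [7] treats approximate oracles and general norms, still under the uniform order. That order is also assumed in the near-optimal algorithms for online packing [9, 13].

Recent work gives \(\tilde O(\sqrt T)\) bounds for general constraints with IID input [8], and removes Slater's condition from online convex optimization with stochastic constraints [18]. Dependent input is studied in [2], through mixing conditions or independence between blocks. Neither holds for affine orders. Orders with little randomness have been studied for secretary problems [10, 12]. We are not aware of an earlier \(\tilde O(\sqrt{mT})\) bound for ODMP that uses only pairwise marginals.

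Several of our tools come from earlier work. The bound on the multipliers follows [6, 14]. Dual updates with memory appear in [3], which filters past gradients and analyzes them through regret against a fixed multiplier. Our analysis is instead a passivity argument, in the sense of control theory. The dyadic quadratic form in Section 3.2 is the one behind the Rademacher–Menshov inequality, and Appendix A adapts Narayanan's pairwise independent walk to permutations; see [16] for both.

Our reserve steps combine Blackwell approachability [4] with constraint tightening [15]. Switching algorithms after a test follows [5], and comparing gradient descent with its own earlier iterates follows [17]. For the uniform order alone, removing \(\sqrt{\log m}\) and the violation needs only standard tools. The work in Section 3.3 lies in keeping that rate together with the pairwise guarantee.

## 2 The Dual Multipliers Learning Problem with Memory

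Everything in this section holds for an arbitrary arrival order.

### 2.1 Basic Assumptions and Fenchel Duality

Norms are Euclidean unless marked otherwise, and \(\mathbb B\) is the unit ball. The assumptions of [6] are as follows.

**A1.** Problem (1) is feasible, and \(\Psi=Q+C\) with \(Q\) compact and convex and \(C\) a closed convex cone.

**A2.** There are constants \(d_y,d_r,d>0\) such that, for every \(t\):

- (a) \(\|y-v\|_\infty\le d_y\) for all \((r,y)\in\Omega_t\) and \(v\in Q\);
- (b) some \((\tilde r_t,\tilde y_t)\in\operatorname{conv}\Omega_t\) satisfies \(\tilde y_t+d\mathbb B\subseteq\Psi\) and \(\tilde r_t\ge r-d_r\) for all \((r,y)\in\Omega_t\).

The notation \(O(\cdot)\) hides factors that depend only on \(d_y,d_r,d\). Put

\[
G=d_y\sqrt m,\qquad R=(d_r+d_y^2)/d+2d_y .
\]

Fix an optimal solution \((\bar r^i,\bar y^i)\in\operatorname{conv}Z^i\) of the convexified problem, independently of the order. Let \(\mu=T^{-1}\sum_i\bar y^i\in\Psi\), and write

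\[
\bar r_t=\bar r^{\pi(t)},\qquad \xi_t=\bar y^{\pi(t)}-\mu,\qquad \xi(A)=\sum_{t\in A}\xi_t,
\]

with \(\xi_t=0\) for \(t>T\). The dual function of step \(t\) is

\[
f_t(p)=\max_{v\in Q}\langle p,v\rangle+\max_{(r,y)\in\Omega_t}\big(r-\langle p,y\rangle\big).
\]

It is convex and \(G\)-Lipschitz. For \(p\) in the polar cone \(C^\circ\), the first maximum equals \(\sup_{v\in\Psi}\langle p,v\rangle\). Hence

\[
f_t(p)\ge\tilde r_t+d\|p\|\quad\text{and}\quad f_t(p)\ge\bar r_t-\langle p,\xi_t\rangle\qquad(p\in C^\circ).\tag{2}
\]

**Lemma 1.** *There is \(p^*\in C^\circ\), independent of the order, with \(\|p^*\|\le R\) and \(f_t(p^*)=\bar r_t-\langle p^*,\xi_t\rangle\) for all \(t\).*

*Proof.* The point \(\sum_t\tilde y_t\) is interior to \(T\Psi\), so Fenchel duality gives \(p^*\in C^\circ\) with \(\sum_tf_t(p^*)=z^R\) [6, Lemma 1]. Summing the first inequality in (2) gives \(\|p^*\|\le d_r/d\). At \(p^*\), both sides of the second inequality sum to \(z^R\), so it is tight for every \(t\). ∎

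### 2.2 Learning the Dual Multipliers from Their History

Our basic routine takes each gradient step from a weighted average of earlier multipliers.

> **Algorithm 1: a run with parameters \(n=2^J\ge2m\) and \(\theta\in[0,1]\)**
>
> Set \(\eta=1/\sqrt{mn}\), \(a_j=\theta2^{-j-1}\) for \(1\le j<J\), and \(a_0=1-\sum_{j\ge1}a_j\). Set \(p_s=0\) for \(s\le1\). At steps \(s=1,2,\dots\) of the run, for at most \(n\) steps:
>
> 1. Play a maximizer \((r_s,y_s)\) of \(r-\langle p_s,y\rangle\) over the current local set.
> 2. Choose \(v_s\in\arg\max_{v\in Q}\langle p_s,v\rangle\) and put \(g_s=y_s-v_s\).
> 3. Set \(p_{s+1}=\operatorname{proj}_{C^\circ}\big(\sum_{j=0}^{J-1}a_j\,p_{s+1-2^j}+\eta g_s\big)\).

The case \(\theta=0\) is the method of [6] with a constant stepsize. Within a run, we index all quantities by the step of the run.

Note that \(a_0\ge1/2\) and \(\|g_s\|\le G\). Moreover, \(-g_s\in\partial f_s(p_s)\) and \(f_s(p_s)=r_s-\langle p_s,g_s\rangle\). Thus (2) gives

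\[
\langle p_s,g_s\rangle\le d_r-d\|p_s\|,\qquad \bar r_s-r_s\le\langle p_s,\xi_s\rangle-\langle p_s,g_s\rangle.\tag{3}
\]

We measure the oscillation of the multipliers by the *energy*

\[
\mathcal E_\ell=\sum_{j=0}^{J-1}2^{-j}\sum_{s=1}^{\ell}\|p_s-p_{s-2^j}\|^2 .
\]

The analysis compares the two terms of the regret in (3). The sum of \(\langle p_s,\xi_s\rangle\) grows at most like the square root of the energy. When \(\theta>0\), the sum of \(\langle p_s,g_s\rangle\) grows at least linearly in it.

### 2.3 Deterministic Bounds on the Dual Side

**Lemma 2.** *All multipliers of a run satisfy \(\|p_s\|\le R\).*

*Proof.* We use induction. Let \(\eta'=\eta/a_0\le2/m\). By (3),

\[
\|p_s+\eta'g_s\|^2\le\|p_s\|^2+2\eta'\big(d_r+d_y^2-d\|p_s\|\big).
\]

If \(\|p_s\|\ge(d_r+d_y^2)/d\), this gives \(\|p_s+\eta'g_s\|\le\|p_s\|\le R\). Otherwise, \(\|p_s+\eta'g_s\|\le\|p_s\|+2d_y\le R\). The point projected in line 3 is a convex combination of \(p_s+\eta'g_s\) and earlier multipliers, and the projection does not increase its norm. ∎

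**Lemma 3.** *After any number \(\ell\le n\) of steps of a run,*

\[
\operatorname{dist}_2\Big(\sum_{s\le\ell}y_s,\ell\Psi\Big)\le V_\theta:=R(1+\theta J)\sqrt{mn},\tag{4}
\]

\[
\sum_{s\le\ell}\langle p_s,g_s\rangle\ge\Big(\frac{\theta\mathcal E_\ell}{8}-2d_y^2\Big)\sqrt{mn}.\tag{5}
\]

*Proof.* By Moreau's decomposition, there is \(u_s\in C\), orthogonal to \(p_{s+1}\), such that

\[
\eta g_s=u_s+\sum_ja_j(p_{s+1}-p_{s+1-2^j}).\tag{6}
\]

Sum (6) over \(s\). The term with lag \(2^j\) telescopes to a sum of at most \(2^j\) multipliers, so

\[
\Big\|\sum_{s\le\ell}(y_s-v_s-u_s/\eta)\Big\|\le\frac R\eta\sum_ja_j2^j\le V_\theta .
\]

Since \(v_s+u_s/\eta\in\Psi\), this proves (4).

Next, let \(H_j=\sum_{s\le\ell}\|p_{s+1}-p_{s+1-2^j}\|^2\). Take the inner product of (6) with \(p_{s+1}\) and use

\[
2\langle p,p-p'\rangle=\|p\|^2-\|p'\|^2+\|p-p'\|^2 .
\]

The differences of squared norms telescope to a nonnegative number, because \(p_s=0\) for \(s\le1\). Hence \(\eta\sum_s\langle p_{s+1},g_s\rangle\ge\frac12\sum_ja_jH_j\). We also have

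\[
\eta\langle p_{s+1}-p_s,g_s\rangle\le\tfrac{a_0}4\|p_{s+1}-p_s\|^2+2\eta^2G^2 .
\]

Subtracting, and using \(\eta^2G^2n=d_y^2\), gives

\[
\eta\sum_{s\le\ell}\langle p_s,g_s\rangle\ge\tfrac14\sum_ja_jH_j-2d_y^2 .
\]

Finally, \(a_j\ge\theta2^{-j-1}\) for all \(j\ge0\), so \(\sum_ja_jH_j\ge\theta\mathcal E_\ell/2\). ∎

### 2.4 Meeting the Goal Constraints

Before each run, we build enough slack to absorb its violation. Let \(\Psi_d=\{y:y+d\mathbb B\subseteq\Psi\}\). This set is closed and convex, and it contains every \(\tilde y_t\). If \(\Psi\) is given by linear inequalities, one obtains \(\Psi_d\) by shifting their right-hand sides.

Some time steps will be *reserve steps*. Let \(Y_k\) be the total impact of the first \(k\) of them, and put \(e_k=Y_k-\operatorname{proj}_{k\Psi_d}Y_k\), with \(e_0=0\). Reserve step \(k+1\) plays a maximizer of \(r-\langle e_k/m,y\rangle\) over the current local set.

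**Lemma 4.** *Let \(\Gamma^2=(2d_r+4d_y^2)m\). Then \(\|e_k\|\le\Gamma\sqrt k\), and the sum of \(\bar r_t-r_t\) over the first \(k\) reserve steps is at most \((d_r+2d_y^2)k\).*

*Proof.* Let reserve step \(k+1\) occur at time \(t\). Optimality gives \(\langle e_k,y_t-\tilde y_t\rangle\le m(r_t-\tilde r_t)\). Since \(Y_k-e_k+\tilde y_t\in(k+1)\Psi_d\) and \(\|y_t-\tilde y_t\|\le2G\),

\[
\|e_{k+1}\|^2\le\|e_k+y_t-\tilde y_t\|^2\le\|e_k\|^2+2m(r_t-\tilde r_t)+4md_y^2 .
\]

Sum over the reserve steps. The first claim follows from \(r_t-\tilde r_t\le d_r\). The second follows from \(\|e_k\|^2\ge0\) and \(\bar r_t\le\tilde r_t+d_r\). ∎

> **Algorithm 2: a horizon-free algorithm for ODMP**
>
> Set \(\Lambda=2R^2+2d_y^2+1\). Divide time into epochs of doubling length, starting with the least power of two that is at least \(2m\). In an epoch of length \(n=2^J\), do the following until the epoch or the input ends.
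>
> 1. Take \(\lceil2V_0/d\rceil\) reserve steps.
> 2. Start a run with parameters \((n,0)\). Before its step \(s\), compute \(\mathcal E_s\). If \(\mathcal E_s>\Lambda J\), end the run and *switch* to line 3.
> 3. Take \(\lceil2V_1/d\rceil\) reserve steps. Then start a new run with parameters \((n,1)\).

Each step uses one local optimization and \(O(m\log T)\) arithmetic operations, besides the convex problems over \(Q\), \(C^\circ\) or \(\Psi_d\). The multipliers of the current run are stored. Every epoch that is started has \(n\le T+4m\le5T\). Hence \(J=O(\log T)\) and

\[
\sum_{\text{epochs}}\sqrt{mn}=O(\sqrt{mT}).\tag{7}
\]

**Theorem 5.** *Suppose A1 and A2 hold. In every order, Algorithm 2 has \(\mathrm{GoalVio}_t=O(m)\) for all \(t\). Moreover, \(\mathrm{GoalVio}_t=0\) for all \(t\ge cm\), where \(c\) depends only on \(d_y,d_r,d\).*

*Proof.* Suppose \(k\) of the first \(t\) steps are reserve steps. The bounds \(V_\theta\) of the runs started so far sum to at most \(kd/2\). By (4) and Lemma 4, the total impact lies within distance \(\Gamma\sqrt k+kd/2\) of \(k\Psi_d+(t-k)\Psi\). The \(kd\)-neighborhood of that set is contained in \(t\Psi\). Therefore,

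\[
\mathrm{GoalVio}_t\le\big(\Gamma\sqrt k-kd/2\big)^+\le\Gamma^2/(2d)=O(m).
\]

The middle expression vanishes once \(k\ge4\Gamma^2/d^2\). Line 1 of a single epoch supplies that many reserve steps when \(n/m\) exceeds a constant, and the first such epoch ends by time \(O(m)\). ∎

## 3 Primal Analysis for Algorithm 2

### 3.1 Stochastic Input Models

We consider pairwise uniform orders and, as a special case, the uniform order. Let \(\mathcal F_t\) be generated by \(\pi(1),\dots,\pi(t)\).

**Lemma 6.** *Let \(A\) be a fixed set of time steps.*

*(a) If \(\pi\) is pairwise uniform, then \(\mathbb E\|\xi(A)\|^2\le G^2|A|\).*

*(b) If \(\pi\) is uniform and each \(q_t\) is \(\mathcal F_{t-1}\)-measurable with \(\|q_t\|\le\rho\), then \(\mathbb E\big|\sum_{t\in A}\langle q_t,\xi_t\rangle\big|\le3\rho G\sqrt{|A|}\).*

*Proof.* For any \(v\in Q\), we have \(\sigma^2:=\mathbb E\|\xi_t\|^2\le\mathbb E\|\bar y^{\pi(t)}-v\|^2\le G^2\). The vectors \(\bar y^i-\mu\) sum to zero, so \(\mathbb E\langle\xi_s,\xi_t\rangle=-\sigma^2/(T-1)\le0\) for distinct \(s,t\le T\). This gives (a).

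For (b), let \(\beta_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]\), which is the average of \(\xi_t,\dots,\xi_T\). By (a),

\[
\sum_{t\in A}\mathbb E\|\beta_t\|\le\sum_{t\in A}\frac G{\sqrt{T-t+1}}\le2G\sqrt{|A|}.
\]

The remaining terms \(\langle q_t,\xi_t-\beta_t\rangle\) are martingale differences, each with second moment at most \(\rho^2G^2\). ∎

### 3.2 Under the Pairwise Uniform Model

The *dyadic intervals* of an epoch \(I\) are \(I\) and the intervals obtained from it by repeated halving. Define

\[
\Xi(I)=\sum_{A\subseteq I\text{ dyadic}}\|\xi(A)\|^2 .
\]

The next bound is deterministic, so it applies to runs whose endpoints depend on the input.

**Lemma 7.** *Consider a run of \(\ell\) steps inside an epoch \(I\) of length \(n=2^J\). Then*

\[
\sum_{s\le\ell}(\bar r_s-r_s)\le\sqrt{(\mathcal E_\ell+2JR^2)\,\Xi(I)}-\Big(\frac{\theta\mathcal E_\ell}8-2d_y^2\Big)\sqrt{mn}.\tag{8}
\]

*If \(\theta>0\), the right-hand side is at most*

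\[
R\sqrt{2J\,\Xi(I)}+\frac{2\,\Xi(I)}{\theta\sqrt{mn}}+2d_y^2\sqrt{mn}.\tag{9}
\]

*Proof.* Let \(P_t\) be the multiplier used at time \(t\) if \(t\) belongs to the run, and zero otherwise. Write \(P(A)=\sum_{t\in A}P_t\). For a dyadic interval \(A\) with left and right halves \(A^-\) and \(A^+\), put \(\Delta P(A)=P(A^+)-P(A^-)\), and define \(\Delta\xi(A)\) in the same way. Parseval's identity for the Haar basis reads

\[
\sum_{t\in I}\langle P_t,\xi_t\rangle=\Big\langle\frac{P(I)}n,\xi(I)\Big\rangle+\sum_{|A|\ge2}\Big\langle\frac{\sqrt2\,\Delta P(A)}{|A|},\frac{\Delta\xi(A)}{\sqrt2}\Big\rangle .
\]

The squared norms of the second arguments sum to at most \(\Xi(I)\). For the first arguments, if \(|A|=2w\), then

\[
\frac{2\|\Delta P(A)\|^2}{|A|^2}\le\frac1{2w}\sum_{t\in A^+}\|P_t-P_{t-w}\|^2 .
\]

For each \(w=2^j\), the times after the end of the run contribute at most \(wR^2\) to \(\sum_t\|P_t-P_{t-w}\|^2\). So the squared norms of the first arguments sum to at most

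\[
R^2+(\mathcal E_\ell+JR^2)/2\le\mathcal E_\ell+2JR^2 .
\]

The Cauchy–Schwarz inequality, (3) and (5) now give (8). To obtain (9), split the square root and use \(\sqrt{\mathcal E\Xi}-a\mathcal E\le\Xi/(4a)\) with \(a=\theta\sqrt{mn}/8\). ∎

**Theorem 8.** *Suppose A1 and A2 hold. In every order, Algorithm 2 satisfies*

\[
z^R-\mathrm{Reward}\le O\Big(\sqrt{mT}\log T+\sum_{\text{epochs }I}\frac{\Xi(I)}{\sqrt{m|I|}}\Big).
\]

*Under every pairwise uniform order,*

\[
\mathbb E[\mathrm{Reward}]\ge z^R-O(\sqrt{mT}\log T).
\]

*Proof.* Fix an epoch. The executed part of its first run has energy at most \(\Lambda J\). Apply (8) to that run, and apply (9) with \(\theta=1\) to the second run, if there is one. Since \(\sqrt{J\Xi}\le J\sqrt{mn}+\Xi/\sqrt{mn}\), the two runs contribute

\[
O\big(J\sqrt{mn}+\Xi(I)/\sqrt{mn}\big)
\]

to the regret. The epoch also has \(O(J\sqrt{mn})\) reserve steps. Lemma 4 and (7) give the first claim.

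The dyadic intervals form \(J+1\) partitions of \(I\). By Lemma 6(a), \(\mathbb E\,\Xi(I)\le(J+1)d_y^2mn\). Using (7) again gives the second claim. ∎

The only probabilistic fact used here is that \(\mathbb E\|\xi(A)\|^2=O(m|A|)\) for intervals \(A\). The theorem therefore extends to every distribution of orders with this property.

### 3.3 Under the Uniform Random Permutation Model

A switch costs \(O(J\sqrt{mn})\) reserve steps. We show that, under the uniform order, switches are rare enough to remove the factor \(J\).

**Lemma 9.** *Under the uniform order, an epoch of length \(2^J\) contains a switch with probability \(O(1/J)\).*

*Proof.* The first run of the epoch starts at a deterministic time. Let \(M\) be the number of sets remaining then, and index these sets and the filtration from that time. Continue the run without the test until the epoch or the input ends. Its length \(\ell\le\min\{n,M\}\) is deterministic, and a switch requires \(\mathcal E_\ell>\Lambda J\).

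Put \(\phi_s=f_s-f_s(p^*)\). Then \(|\phi_s|\le2GR\) on \(R\mathbb B\). By (2) and Lemma 1,

\[
-\phi_s(p_s)\le\langle p_s-p^*,\xi_s\rangle.\tag{10}
\]

Since \(\theta=0\), every \(u\in C^\circ\) satisfies

\[
\|p_{t+1}-u\|^2\le\|p_t-u\|^2+2\eta\big(\phi_t(u)-\phi_t(p_t)\big)+\eta^2G^2.\tag{11}
\]

Taking \(u=p^*\) gives

\[
2\eta\sum_{s\le k}\phi_s(p_s)\le R^2+d_y^2\qquad(k\le\ell).\tag{12}
\]

*Step 1: a single lag.* For an integer \(1\le w<\ell\), let \(N=\ell-w\) and define

\[
D_w=\sum_{s=1}^N\|p_{s+w}-p_s\|^2,\qquad X_w=\sum_{s=1}^N\sum_{k=0}^{w-1}\big(\phi_{s+k}(p_s)-\phi_s(p_s)\big).
\]

Use (11) with \(u=p_s\) for \(t=s,\dots,s+w-1\), and sum over \(s\). This gives

\[
D_w\le wd_y^2+2\eta X_w+2\eta\sum_{k=0}^{w-1}\Big(\sum_{s=1}^k\phi_s(p_s)-\sum_{s=N+1}^{N+k}\phi_s(p_s)\Big).
\]

Let \(U_w=\sum_{k<w}\sum_{s=N+1}^{N+k}\langle p_s-p^*,\xi_s\rangle\). By (10) and (12),

\[
D_w\le(R^2+2d_y^2)w+2\eta(X_w+U_w).\tag{13}
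\]

Lemma 6(b) gives \(\mathbb E|U_w|\le6RGw^{3/2}\). By exchangeability, the \(s\)-th inner sum of \(X_w\) has mean zero given \(\mathcal F_{s-1}\). Since \(\eta G\sqrt w\le d_y\), we conclude that \(\mathbb ED_w=O(w)\).

*Step 2: the variance of \(X_w\).* Let \(\delta_\tau\) be \(\phi_\tau\) minus the average of \(\phi_\tau,\dots,\phi_M\). This function is \(2G\)-Lipschitz and is bounded by \(4GR\) on \(R\mathbb B\). Revealing arrival \(\tau\) changes the conditional mean of \(\phi_\tau\) by \(\delta_\tau\), and that of each later \(\phi_t\) by \(-\delta_\tau/(M-\tau)\). Hence the Doob martingale of \(X_w\) starts at zero and has increments

\[
\Delta_\tau=\sum_{s=\max\{1,\tau-w+1\}}^{\min\{\tau,N\}}\Big(1-\frac{s+w-1-\tau}{M-\tau}\Big)\delta_\tau(p_s)-w\,\mathbf 1_{\tau\le N}\,\delta_\tau(p_\tau)
\]

for \(1\le\tau<\ell\). The fractions lie in \([0,1]\), so \(|\Delta_\tau|\le8GRw\).

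If \(w\le\tau\le N\), the sum has exactly \(w\) terms and \(M-\tau\ge w\). In that case,

\[
|\Delta_\tau|\le2G\sum_{k=1}^{w-1}\|p_\tau-p_{\tau-k}\|+\frac{4GRw^2}{M-\tau}.
\]

There are fewer than \(2w\) other values of \(\tau\). Using Step 1,

\[
\mathbb EX_w^2\le8G^2w\sum_{k=1}^{w-1}\mathbb ED_k+32G^2R^2w^4\sum_{i\ge w}i^{-2}+128G^2R^2w^3=O(G^2w^3).
\]

*Step 3: all lags.* For each \(j\), the terms of \(\mathcal E_\ell\) with \(s\le2^j\) contribute at most \(R^2\). So (13) gives

\[
\mathcal E_\ell\le(\Lambda-1)J+W,\qquad W=2\eta\sum_{2^j<\ell}2^{-j}\big(|X_{2^j}|+|U_{2^j}|\big).
\]

By Steps 1 and 2, \(\mathbb EW=O(\eta G\sum_{j<J}2^{j/2})=O(1)\). Markov's inequality gives \(\mathbb P(W>J)=O(1/J)\). ∎

**Theorem 10.** *Suppose A1 and A2 hold. Under the uniform order, Algorithm 2 has \(\mathbb E[\mathrm{Reward}]\ge z^R-O(\sqrt{mT})\).*

*Proof.* Let \(q_t\) be the multiplier used at time \(t\) if \(t\) belongs to a run, and zero otherwise. It is \(\mathcal F_{t-1}\)-measurable. By (3), (5), (7) and Lemma 6(b), all runs together contribute \(O(\sqrt{mT})\) to the expected regret.

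By Lemma 9, an epoch has \(O(\sqrt{mn})\) reserve steps in expectation. Lemma 4 and (7) complete the proof. ∎

The following variant uses only the information and the oracles available in [6].

**Corollary 11.** *Suppose A1 and A2 hold. Fill each epoch with one run with \(\theta=1/J\), without tests or reserve steps. Then \(\mathrm{GoalVio}_T=O(\sqrt{mT})\) in every order. The expected regret is \(O(\sqrt{mT})\) under the uniform order and \(O(\sqrt{mT}\log^2T)\) under every pairwise uniform order.*

*Proof.* The violation bound follows from (4) and (7). The uniform bound is the first paragraph of the preceding proof. For the pairwise bound, insert \(\mathbb E\,\Xi(I)=O(Jmn)\) into (9), using Jensen's inequality, and apply (7). ∎

## 4 Lower Bounds

Let \(\mathrm{MaxVio}=\max_{m\le t\le T}\mathrm{GoalVio}_t\). In the instance below, every prefix of length at least \(m\) is itself a valid instance. A deterministic violation guarantee for an algorithm that does not know \(T\), such as that of [6], therefore bounds \(\mathrm{MaxVio}\).

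**Theorem 12.** *Let \(m\ge2\), and let \(T/m\) exceed a sufficiently large absolute constant. There is an instance satisfying A1 and A2 with \(d_y=d_r=1\) and \(d=1/\sqrt2\) on which every algorithm has*

\[
\mathbb E[z^*-\mathrm{Reward}+\mathrm{MaxVio}]=
\begin{cases}
\Omega(\sqrt{mT})&\text{under the uniform order},\\
\Omega(\sqrt{mT}\log(T/m))&\text{under a fixed pairwise uniform order}.
\end{cases}
\]

*Proof.* Take \(Q=\{0\}\) and \(\Psi=C=\{(y_0,y')\in\mathbb R\times\mathbb R^{m-1}:\|y'\|\le y_0\}\). Let \(q\ge m/2\) be the largest power of two that is at most \(m-1\). Let \(u_1,\dots,u_q\) be the rows of a Hadamard matrix, padded with zeros to length \(m-1\).

The set \(Z(u)\) offers two decisions. *Accepting* has reward \(1\) and impact \((0,u)\). *Rejecting* has reward \(0\) and impact \((1,0)\), which verifies A2(b).

Let \(N\) be the largest odd integer with \(4qN^3\le T\), and put \(n=4N^3=\Theta(T/m)\). Class \(i\in\{1,\dots,q\}\) consists of \(n/2\) copies each of \(Z(u_i)\) and \(Z(-u_i)\). Class \(0\) consists of \(T-qn\) copies of \(Z(0)\). Accepting everything is feasible, so \(z^*=z^R=T\).

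Let \(S_i(t)\) be the sum of the signs of class \(i\) up to time \(t\). If there are \(k\) rejections by then, the total impact is \((k,\sum_ic_iu_i)\) with \(\|c-S(t)\|_1\le k\). Also, \(\|\sum_ic_iu_i\|=\sqrt q\,\|c\|\ge\|c\|_1\). The function \(\|y'\|-y_0\) is \(\sqrt2\)-Lipschitz and nonpositive on \(t\Psi\). Hence

\[
\|S(t)\|_1\le2(z^*-\mathrm{Reward})+\sqrt2\,\mathrm{GoalVio}_t.\tag{14}
\]

*Uniform order.* At \(t=\lfloor T/2\rfloor\), we have

\[
\mathbb ES_i(t)^2=\frac{t(T-t)}{T-1}\cdot\frac nT\ge\frac n4 .
\]

The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement [11, Theorem 4]. So \(\mathbb ES_i(t)^4\le n/2+3n^2/4\le n^2\). Hölder's inequality gives \(\mathbb E|S_i(t)|\ge\sqrt n/8\), and (14) proves the first bound.

*Pairwise uniform order.* Draw the sequence of classes uniformly. Independently, draw the signs \(x\) of Lemma 14 (Appendix A) and independent uniform signs \(\epsilon_1,\dots,\epsilon_q\). Give the successive arrivals of class \(i\) the signs \(\epsilon_ix_1,\dots,\epsilon_ix_n\). Label identical sets uniformly at random.

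Given the classes, two signs from different classes are independent and uniform. Two signs from the same class have mean zero and correlation \(-1/(n-1)\). These are the same laws as under the uniform order, so the resulting order is pairwise uniform.

Let \(\kappa\) attain the maximum in Lemma 14, and put \(t=\lfloor\kappa T/N\rfloor\ge m\). Given \(x\), the number of class-\(i\) arrivals by time \(t\) is hypergeometric. Its mean is within \(1\) of \(\kappa n/N\), and its variance is at most \(n/4\). Therefore,

\[
\mathbb E\|S(t)\|_1\ge q\sqrt n\Big(\frac{\ln N}{16\pi}-O(1)\Big)=\Omega\big(\sqrt{mT}\log(T/m)\big).
\]

Applying (14) finishes the proof. ∎

Uniformity of single arrivals is not enough for sublinear bounds. Take \(m=2\), and apply a random cyclic shift to \(T/2\) copies of \(Z(1)\) followed by \(T/2\) copies of \(Z(-1)\). Each arrival is uniform, but \(\max_t|S_1(t)|\ge T/4\), so (14) gives a linear lower bound.

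Finally, the algorithm of [6] cannot simply be reanalyzed to obtain Theorem 8. That algorithm starts from \(p_1=0\) and sets \(p_{t+1}=\operatorname{proj}_{C^\circ}(p_t+\eta_tg_t)\), with \(\eta_t=\min\{1/m,1/\sqrt{mt}\}\).

**Proposition 13.** *Let \(T\) be a large prime, \(m=\lceil T^{7/8}\rceil\) and \(\Psi=Q=\mathbb B\). Fix the point \(v_1\in Q\) selected at the multiplier \(0\). There is an instance satisfying A1 and A2 with absolute constants such that \(z^*=T/2\), while the algorithm of [6] earns at most \(1/2\) in every affine order.*

The proof is in Appendix B. On the same instance, Algorithm 2 has expected regret \(O(T^{15/16}\log T)\).

## 5 Conclusions

Pairwise uniformity suffices for \(\tilde O(\sqrt{mT})\) regret in ODMP, with exact feasibility after \(O(m)\) steps. For \(2\le m\le T^{1-\varepsilon}\), the best possible expected sum of regret and \(\mathrm{MaxVio}\) is \(\Theta(\sqrt{mT}\log T)\) in this model and \(\Theta(\sqrt{mT})\) under the uniform order. One algorithm attains both.

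Two questions remain open. When \(m=T^{1-o(1)}\), there is a gap between our factors \(\log T\) and \(\log(T/m)\). Also, Theorem 12 does not decide whether the logarithm is needed when \(T\) is known and only the final violation is measured.

## A A Balanced Walk with Large Excursions

As in [16], we shift a harmonic profile at random and then correct the correlations. Here the signs must also sum to exactly zero.

**Lemma 14.** *Let \(N\ge3\) be odd, \(L=4N^2\) and \(n=LN\). There is a random \(x\in\{\pm1\}^n\) with \(\sum_sx_s=0\) and \(\mathbb Ex_sx_t=-1/(n-1)\) for \(s\ne t\), such that*

\[
\mathbb E\max_{1\le\kappa\le N}\Big|\sum_{s\le\kappa L}x_s\Big|\ge\sqrt n\Big(\frac{\ln N}{16\pi}-O(1)\Big).
\]

*Proof.* Put \(M=(N-1)/2\) and

\[
h_k=\frac2N\sum_{j=1}^M\sin\frac{2\pi jk}N\qquad(k\in\mathbb Z_N).
\]

Then \(|h_k|\le1\), and orthogonality gives \(\sum_ih_ih_{i+k}=\mathbf 1_{k=0}-1/N\). Moreover,

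\[
\sum_{k=1}^M\sin\frac{2\pi jk}N=\frac{\cos(\pi j/N)-(-1)^j}{2\sin(\pi j/N)}.
\]

For \(j\le M\), this is at least \(N/(2\pi j)\) when \(j\) is odd and at least \(-1/2\) when \(j\) is even. Hence \(\sum_{k=1}^Mh_k\ge\frac{\ln N}{2\pi}-O(1)\).

Choose even integers \(b_k\) with \(|b_k-N^{3/2}h_k|\le1\) and \(b_{-k}=-b_k\). They sum to zero and satisfy \(|b_k|\le L\). For \(k\ne0\), the Cauchy–Schwarz inequality bounds the effect of rounding and gives

\[
\sum_ib_ib_{i+k}\ge-N^2-2N^2-N\ge-L .
\]

Put \(\lambda=L^2/(n-1)\) and \(c_{kl}=\frac1{2N}\sum_ib_ib_{i+k-l}\). Then \(c_{kl}\ge-\lambda\) for \(k\ne l\). Define a random vector \(\beta\in\mathbb Z^N\) as follows.

- With probability \(1/2\), it is a uniform cyclic shift of \(b\).
- For each \(k<l\), with probability \((\lambda+c_{kl})/L^2\), its only nonzero entries are \(\beta_k=L\) and \(\beta_l=-L\).
- Otherwise, it is zero.

Since \(\sum_kb_k=0\), we have \(\sum_{k<l}c_{kl}\le0\). So the second case has total probability at most \(N^2/(2(n-1))\le1/2\), and \(\beta\) is well defined. By construction, \(\sum_k\beta_k=0\) and \(\mathbb E\beta_k\beta_l=-\lambda\) for \(k\ne l\). It follows that \(\mathbb E\beta_k^2=(N-1)\lambda\).

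Given \(\beta\), fill the \(k\)-th block of \(x\) with \(L\) signs of sum \(\beta_k\), shuffling each block independently. Signs in different blocks have \(\mathbb Ex_sx_t=-\lambda/L^2\). Signs in the same block have \(\mathbb Ex_sx_t=((N-1)\lambda-L)/(L(L-1))\). Both values equal \(-1/(n-1)\).

For every cyclic shift of \(b\), the quantity \(\sum_{k=1}^Mb_k\) is a difference of two prefix sums. This quantity is at least \(\frac{\sqrt n}2\big(\frac{\ln N}{2\pi}-O(1)\big)\), so one of the prefix sums is at least half as large in absolute value. A shift is used with probability \(1/2\), which gives the claim. ∎

## B Proof of Proposition 13

For each affine order, we prescribe a path of multipliers along which the profitable decision looks too expensive. We then add decisions that steer the algorithm along that path.

Let \(K=T/m\), \(w=\lceil T^{1/5}\rceil\) and \(\delta=w\sqrt{(\log T)/m}\). Then \(\sqrt K(1/w+\delta)=o(1/K)\) and \(K\log T=o(w)\). Indices of sets are taken modulo \(T\).

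*Random vectors.* Draw independent uniform vectors in \(\{\pm1\}^m\): \(\alpha_i\) and \(\zeta_i\) for each \(i\), and \(z_{\pi,t}\) for each affine \(\pi\) and \(3\le t\le T+1\). Put \(z_{\pi,2}=\zeta_{\pi(1)}\) and

\[
\sigma_{i,a}=\sum_{k=1}^w\alpha_{i+ak}-\sum_{k=0}^{w-1}\alpha_{i-ak}\qquad(a\ne0).
\]

By Hoeffding's inequality, a union bound and Markov's inequality, we can fix an outcome with three properties:

- any two of the independently drawn vectors have inner product \(O(\sqrt{m\log T})\) in absolute value;
- \(\|\sigma_{i,a}\|_\infty=O(\sqrt{w\log T})\) for all \(i\) and \(a\);
- \(\|\sum_i(\alpha_i+4\zeta_i)\|\le T\).

*The instance.* Call \(t\) *early* if \(t\le w+1\), and *late* otherwise. Let \(\epsilon_t=4/m\) for early \(t\) and \(\epsilon_t=1/\sqrt{mT}\) for late \(t\). Let \(w_t=\min\{t-2,w\}\). Define \(P_{\pi,2}=(\alpha_{\pi(1)}+4\zeta_{\pi(1)}-v_1)/m\) and

\[
P_{\pi,t}=\epsilon_tz_{\pi,t}+\frac1m\sum_{|k|<w_t}\Big(1-\frac{|k|}{w_t}\Big)\alpha_{\pi(t+k)}\qquad(t\ge3).
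\]

The coefficients of the drawn vectors in \(P_{\pi,t}\) sum to \(O(w/m)\). Hence \(\|P_{\pi,t}\|=O(\delta)\), and every drawn vector \(x\) satisfies

\[
\langle P_{\pi,t},x\rangle=m\cdot(\text{coefficient of }x\text{ in }P_{\pi,t})+O(\delta).\tag{15}
\]

In particular, \(P_{\pi,t}\ne0\). For \(2\le t\le T\), put

\[
Y_{\pi,t}=\frac{P_{\pi,t+1}-P_{\pi,t}}{\eta_t}+\frac{P_{\pi,t}}{\|P_{\pi,t}\|}.
\]

The set \(Z^i\) contains the void decision \((0,0)\) and the main decision \((1/2,\alpha_i+4\zeta_i)\). For each \((\pi,t)\) with \(\pi(t)=i\) and \(t\ge2\), it also contains a *decoy* with impact \(Y_{\pi,t}\). Early decoys have reward \(-4\), and late decoys have reward \(0\).

For late \(t\), with \(a\) the slope of \(\pi\),

\[
Y_{\pi,t}=\frac{\epsilon_t}{\eta_t}(z_{\pi,t+1}-z_{\pi,t})+\frac{\sigma_{i,a}}{\eta_tmw}+(\text{a unit vector}),
\]

where \(K^{-1/2}\le\epsilon_t/\eta_t\le1\) and \(1/(\eta_tm)\le\sqrt K\).

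For early \(t\), we have \(\eta_t=1/m\). Then \(Y_{\pi,t}\) is the sum of \(m\epsilon_{t+1}z_{\pi,t+1}-4z_{\pi,t}\), a vector of norm at most \(2\), and a combination of the \(\alpha_j\). The absolute coefficients of that combination sum to at most \(3\): shifting the window contributes \(2\), and widening it contributes at most \(1\).

Thus A2 holds with \(d_y=14\), \(d_r=1/2\) and \(d=1\). The main decisions are jointly feasible, so A1 holds and \(z^*=T/2\).

*The trajectory.* Fix an affine order \(\pi\). The algorithm first takes the main decision, so \(p_2=P_{\pi,2}\). Suppose that \(p_t=P_{\pi,t}\) for some \(t\ge2\), and let \(i=\pi(t)\).

Among the decisions in \(Z^i\), only the decoy \((\pi,t)\) involves \(z_{\pi,t}\), apart from terms of norm at most \(2\). For \(t=2\), this holds because \(\pi(1)\) and \(\pi(2)\) determine \(\pi\).

For \(t\ge3\), the coefficients of \(\alpha_{i+j}\) and \(\alpha_{i-j}\) in \(p_t\) agree for all \(j\). For \(t=2\), only one \(\alpha_j\) occurs in \(p_t\). In both cases, (15) gives \(|\langle p_t,\sigma_{i,a'}\rangle|=O(1+w\delta)\) for every \(a'\ne0\). The values of \(r-\langle p_t,y\rangle\) are therefore as follows.

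| Decision | Value |
|---|---|
| void | \(0\) |
| main | \(1/2+o(1)\) if \(t=2\), and \(-1/2+o(1)\) otherwise |
| any other early decoy | at most \(-4+3+o(1)\) |
| any other late decoy | \(o(1/K)\) |
| decoy \((\pi,t)\), \(t\) early | at least \(-4+16-3-o(1)\) |
| decoy \((\pi,t)\), \(t\) late | at least \((1-o(1))/K\) |

For large \(T\), the decoy \((\pi,t)\) is the unique maximizer. Since \(C^\circ=\mathbb R^m\) and \(v_t=p_t/\|p_t\|\), it follows that \(p_{t+1}=P_{\pi,t+1}\). By induction, every decision after the first is a decoy, so the total reward is at most \(1/2\). ∎
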